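\documentclass[12pt,reqno]{article}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\Large\bf Short proofs and exact conditions for the convergence of
inertial-like proximal point methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Zhang stated a weak and a strong convergence theorem for inertial-like
algorithms that seek a null point of the sum of two monotone operators. As
printed, both statements fail for certain degenerate parameters. We give short
proofs of both under conditions that are necessary as well as sufficient. The
strong convergence proof compares the squared error with the same algorithm run
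on the real line with zero operators. This one comparison replaces the original
six cases, and it uses neither asymptotic regularity nor the lemmas of Xu and
Maing\'e.

\medskip\noindent
{\em Mathematics Subject Classification:} 47H05; 47J25; 65K10.

\medskip\noindent
{\em Keywords:} null point problems; inertial-like methods; forward-backward
splitting; minimum-norm solution.
\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space. Recall that $A:H\to2^H$ is \emph{monotone} when
$\langle x-y,u-v\rangle\ge0$ for $u\in Ax$ and $v\in Ay$, and \emph{maximal
monotone} when, in addition, it has no proper monotone extension. A map
$B:H\to H$ is \emph{$\gamma$-cocoercive}, with $\gamma>0$, when
\[
\langle Bx-By,x-y\rangle\ge\gamma\|Bx-By\|^2,\qquad x,y\in H.
\]
For such $A$ and $B$, the \emph{null point problem} asks for an element of
\[
\Omega=\{x\in H:0\in(A+B)x\}.
\]
The forward-backward method \cite{LM} iterates $J^A_\tau(I-\tau B)$, where
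$J^A_\tau=(I+\tau A)^{-1}$ is the resolvent.

In the inertial method of Alvarez and Attouch \cite{AA}, each step starts from an
extrapolation of the last two iterates. Tang and Zhang \cite{TZ} start instead
from
\begin{equation}\label{w}
w_n=\theta_nx_n+(1-\theta_n)x_{n-1},\qquad\theta_n\in[0,1].
\end{equation}
Their Theorem 3.1 asserts that the resulting forward-backward iteration converges
weakly. Their Theorem 3.2 asserts that a variant, pulled towards the origin with
weights $\beta_n$, converges in norm to the minimum-norm solution in three
regimes:
\[
\text{(I) }\ \liminf_{n\to\infty}\theta_n(1-\theta_n)>0;\qquad
\text{(II) }\ \theta_n\equiv0;\qquad
\text{(III) }\ \theta_n\equiv1.
\]
Their proof divides each regime into two cases and relies on the lemmas of Xu
\cite{Xu} and Maing\'e \cite{M}.

Points of the form \eqref{w} occur earlier in the mean value iterations of
Combettes and Pennanen \cite{CP} and Combettes and Glaudin \cite{CG}. Weak
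convergence for $\inf\theta_n>0$ belongs to that theory; see
\cite[Corollary 3.2]{CG}, where convergence of the associated scalar sequences is
a hypothesis on the weights. The pull towards the origin goes back to Halpern
\cite{H}. For Halpern-type methods without memory, Saejung and Yotkaew \cite{SY}
and He and Yang \cite{HY} packaged the two-case argument into lemmas on one-step
recursions.

\medskip
\noindent{\bf Question 1.1.} Is there one direct argument for all the regimes, and
for which parameters do the conclusions hold?
\medskip

Some correction is unavoidable: \emph{neither theorem of \cite{TZ} is true in its
full printed generality}. The weak theorem fails for $\theta_n=(n+1)^{-2}$, and
the strong theorem fails in regime (II) for some admissible $\{\beta_n\}$. We
prove the strong theorem for every choice of parameters for which it is true. This
includes (I) and (III) exactly as stated, and (II) under the necessary condition
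$\sum\beta_{2k}=\sum\beta_{2k-1}=\infty$. We prove the weak theorem for arbitrary
$\{\theta_n\}$ under the necessary condition that $x_{n+1}-x_n$ tends weakly to
zero, and also under a mild condition on $\{\theta_n\}$ alone.

The strong convergence proof has two ingredients. First, we keep the squared
residual, divided by $\beta_n$, inside the error term of the recursion. This
device is known for methods without memory; see, e.g., Yao et al.\ \cite{YYAC}. It
bounds the error term without comparing consecutive iterates, so $\theta_n$ plays
no part in that step. Second, we majorize the remaining linear recursion by the
orbit of the algorithm for $A=B=0$. Testing on the trivial problem is how Halpern
\cite{H} showed that $\sum\beta_n=\infty$ is necessary for his method; here the
test is also sufficient. The weak convergence proof uses the maximum of two
consecutive errors, as is customary for recursions with delay, and ends with
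Opial's argument \cite{O}.

Section 2 contains the only lemma we need, and Section 3 proves the two theorems.
Section 4 records applications, and Section 5 gives the counterexamples.

\section{Preliminaries}

We write $\rightharpoonup$ for weak convergence and $\omega_w(x_n)$ for the set of
weak subsequential limits of $\{x_n\}$. Let $A$ be maximal monotone and let $B$ be
$\gamma$-cocoercive, hence $1/\gamma$-Lipschitz. Besides weak sequential
compactness of closed balls, we use three textbook facts \cite{BC}.

\medskip
\noindent{\bf Fact 1.} For $\tau>0$, the resolvent $J^A_\tau$ is single-valued and
defined on all of $H$.

\smallskip
\noindent{\bf Fact 2.} The sum $A+B$ is maximal monotone. Consequently $\Omega$ is
closed and convex, and if $u_n\in(A+B)y_n$, $u_n\to0$ and $y_n\rightharpoonup q$,
then $q\in\Omega$.

\smallskip
\noindent{\bf Fact 3.} If $\Omega\ne\emptyset$, its minimum-norm element
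$z=P_\Omega(0)$ satisfies $\langle z,z-q\rangle\le0$ for all $q\in\Omega$.
\medskip

The next lemma is standard. We prove it for completeness.

\begin{lemma}\label{lem}
Let $\epsilon>0$, $\tau_n\in(\epsilon,2\gamma-\epsilon)$ and $w_n\in H$. Put
\begin{equation}\label{not}
y_n=J^A_{\tau_n}(I-\tau_nB)w_n,\qquad r_n=w_n-y_n,\qquad
c=\frac{\epsilon}{2\gamma}.
\end{equation}
\begin{itemize}
\item[\rm(i)] For every $z\in\Omega$, we have
$\|y_n-z\|^2\le\|w_n-z\|^2-c\|r_n\|^2$.
\item[\rm(ii)] If $r_n\to0$ and $w_n\rightharpoonup q$ along a subsequence, then
$q\in\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $r_n/\tau_n-Bw_n\in Ay_n$ and $-Bz\in Az$. With $d=Bw_n-Bz$,
monotonicity of $A$ and cocoercivity of $B$ give
\[
\frac1{\tau_n}\langle r_n,y_n-z\rangle\ge\langle d,w_n-z-r_n\rangle
\ge\gamma\|d\|^2-\|d\|\|r_n\|\ge-\frac{\|r_n\|^2}{4\gamma}.
\]
Therefore
\[
\|w_n-z\|^2-\|y_n-z\|^2=\|r_n\|^2+2\langle r_n,y_n-z\rangle
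\ge\Big(1-\frac{\tau_n}{2\gamma}\Big)\|r_n\|^2\ge c\|r_n\|^2.
\]

(ii) The vector $r_n/\tau_n+By_n-Bw_n$ belongs to $(A+B)y_n$ and has norm at most
$(1/\epsilon+1/\gamma)\|r_n\|$. Since $y_n\rightharpoonup q$ along the
subsequence, Fact 2 applies.
\end{proof}

\section{Main Results}

\subsection{Conventions and Algorithms}

The standing assumptions are those of \cite{TZ}.

\medskip
\noindent{\bf C1:} $A$ is maximal monotone, $B$ is $\gamma$-cocoercive, and
$\Omega\ne\emptyset$.

\noindent{\bf C2:} There is $\epsilon>0$ with
$\tau_n\in(\epsilon,2\gamma-\epsilon)$ for all $n$.
\medskip

In both algorithms $x_0,x_1\in H$ and $\{\theta_n\}\subset[0,1]$ are arbitrary,
and $w_n,y_n,r_n$ are defined for $n\ge1$ by \eqref{w} and \eqref{not}.

\medskip
\noindent{\bf Algorithm 3.1.} Set $x_{n+1}=y_n$.

\medskip
\noindent{\bf Algorithm 3.2.} Set
$x_{n+1}=(1-\alpha_n-\beta_n)w_n+\alpha_ny_n$, where $\alpha_n,\beta_n\in(0,1)$
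satisfy
\[
0<\liminf_{n\to\infty}\alpha_n\le\limsup_{n\to\infty}\alpha_n<1,\qquad
\beta_n\to0,\qquad\sum\beta_n=\infty.
\]

For $H=\mathbb R$, $A=B=0$ and $x_0=x_1=1$, Algorithm 3.2 produces the positive
numbers
\begin{equation}\label{p}
p_0=p_1=1,\qquad
p_{n+1}=(1-\beta_n)\big(\theta_np_n+(1-\theta_n)p_{n-1}\big).
\end{equation}
The minimum-norm solution of that problem is $0$. So a strong convergence theorem
can hold only for parameters with $p_n\to0$. We shall see that nothing more is
needed.

\subsection{Convergence Analysis of the Algorithms}

The two proofs are independent of each other.

\begin{theorem}\label{weak}
Assume {\bf C1--C2}. The sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a
point of $\Omega$ under either of the following conditions:
\begin{itemize}
\item[\rm(a)] $\sum\theta_n=\infty$ and $\theta_{n+1}=O(\theta_n)$, as is the case
when $\liminf\theta_n>0$;
\item[\rm(b)] $x_{n+1}-x_n\rightharpoonup0$.
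\end{itemize}
Condition {\rm(b)} is also necessary.
\end{theorem}

\begin{proof}
The necessity of (b) is clear. For $z\in\Omega$ put $a_n=\|x_n-z\|^2$ and
$m_n=m_n(z)=\max\{a_{n-1},a_n\}$. Lemma \ref{lem}(i) and convexity of
$\|\cdot\|^2$ give
\begin{equation}\label{fejer}
a_{n+1}+c\|r_n\|^2\le\theta_na_n+(1-\theta_n)a_{n-1}.
\end{equation}
Both $a_n$ and $a_{n+1}$ are thus at most $\theta_na_n+(1-\theta_n)m_n$, so that
\begin{equation}\label{max}
0\le\theta_n(m_n-a_n)\le m_n-m_{n+1}.
\end{equation}
Hence $\{m_n\}$ is nonincreasing and $\{x_n\}$ is bounded. It suffices to show
that
\begin{itemize}
\item[$(*)$] $\omega_w(x_n)\subset\Omega$, and $h(x_n)$ converges for all
$q,q'\in\Omega$, where $h(x)=\|x-q\|^2-\|x-q'\|^2$.
\end{itemize}
Indeed, $h$ is continuous and affine. So for $q,q'\in\omega_w(x_n)$, property
$(*)$ gives $h(q)=h(q')$, which means $q=q'$.

Assume (a), and put $\rho_n=\theta_n|a_n-a_{n-1}|$. Since $m_n\le m_{n-1}$,
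\[
\rho_n\le\theta_n(m_n-a_n)+\theta_n(m_{n-1}-a_{n-1}).
\]
This is summable by \eqref{max}, because $\theta_n=O(\theta_{n-1})$. By
\eqref{fejer}, $a_{n+1}+c\|r_n\|^2\le a_{n-1}+\rho_n$. Thus $\{a_{2k}\}$ and
$\{a_{2k+1}\}$ are nonincreasing up to summable errors. They therefore converge,
and $r_n\to0$. The two limits agree, since otherwise $\sum\theta_n=\infty$ would
force $\sum\rho_n=\infty$. So $\|x_n-z\|$ converges for every $z\in\Omega$. As
$w_n=x_{n+1}+r_n$, Lemma \ref{lem}(ii) completes the verification of $(*)$.

Assume (b). By \eqref{fejer} at $n$ and $n+1$,
\[
c\min\{\|r_n\|^2,\|r_{n+1}\|^2\}\le m_n-m_{n+2}\to0.
\]
Both $w_n-x_n$ and $w_{n+1}-x_n$ tend weakly to $0$. Applying Lemma \ref{lem}(ii)
at whichever of $n,n+1$ has the smaller residual, we get
$\omega_w(x_n)\subset\Omega$. Finally, $m_n(q)-m_n(q')$ converges and lies between
$h(x_{n-1})$ and $h(x_n)$, whose difference tends to $0$ by (b). Hence $h(x_n)$
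converges, and $(*)$ holds.
\end{proof}

We turn to convergence in norm.

\begin{theorem}\label{strong}
Assume {\bf C1--C2}. If the numbers \eqref{p} satisfy the necessary condition
$p_n\to0$, then the sequence $\{x_n\}$ of Algorithm 3.2 converges in norm to
$z=P_\Omega(0)$. Moreover:
\begin{itemize}
\item[\rm(a)] $p_n\to0$ if $\liminf\theta_n>0$, in particular in regimes {\rm(I)}
and {\rm(III)};
\item[\rm(b)] $p_n\to0$ for every $\{\theta_n\}\subset[0,1]$ if $\{\beta_n\}$ is
nonincreasing;
\item[\rm(c)] in regime {\rm(II)}, $p_n\to0$ if and only if
$\sum\beta_{2k}=\sum\beta_{2k-1}=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the recursion.} Write $x_{n+1}=(1-\beta_n)v_n$, where
$v_n=(1-\lambda_n)w_n+\lambda_ny_n$ and $\lambda_n=\alpha_n/(1-\beta_n)$. For all
large $n$ we have $\lambda_n\le1$, so convexity and Lemma \ref{lem}(i) give
\begin{equation}\label{v}
\|v_n-z\|^2\le\|w_n-z\|^2-c\lambda_n\|r_n\|^2.
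\end{equation}
From $x_{n+1}-z=(1-\beta_n)(v_n-z)-\beta_nz$ we then get
\[
\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\|x_{n-1}-z\|,\|z\|\},
\]
so $\{x_n\}$ and $\{w_n\}$ are bounded. Put $a_n=\|x_n-z\|^2$. Apply
$\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ to the same decomposition, and use
$(1-\beta_n)^2\le1-\beta_n$, \eqref{v} and convexity. For all large $n$ this
yields
\begin{equation}\label{rec}
a_{n+1}\le(1-\beta_n)\big(\theta_na_n+(1-\theta_n)a_{n-1}\big)+\beta_nb_n,
\end{equation}
where
\[
b_n=2\langle z,z-x_{n+1}\rangle-\frac{c\alpha_n}{\beta_n}\|r_n\|^2.
\]

\emph{Step 2: for each $\delta>0$, eventually $b_n\le\delta$.} Otherwise there is
a subsequence along which $b_n>\delta$ and $w_n\rightharpoonup q$ for some $q$.
Along it $\alpha_n\|r_n\|^2=O(\beta_n)$, since the first term of $b_n$ is bounded,
and so $r_n\to0$. Thus $q\in\Omega$ by Lemma \ref{lem}(ii), and
$x_{n+1}=w_n-\alpha_nr_n-\beta_nw_n\rightharpoonup q$ along the subsequence. Then
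$\delta\le2\langle z,z-q\rangle$, contrary to Fact 3.

\smallskip
\emph{Step 3: comparison.} Fix $\delta>0$, and take $N$ such that \eqref{rec} and
$b_n\le\delta$ hold for $n\ge N$. Since $p_n>0$, there is $K$ such that
\begin{equation}\label{comp}
a_n\le\delta+Kp_n
\end{equation}
for $n=N-1$ and $n=N$. If \eqref{comp} holds at $n-1$ and $n$, with $n\ge N$, then
\eqref{rec} and \eqref{p} give
\[
a_{n+1}\le(1-\beta_n)\delta+Kp_{n+1}+\beta_n\delta=\delta+Kp_{n+1}.
\]
So \eqref{comp} holds for all $n\ge N$. If $p_n\to0$, then
$\limsup a_n\le\delta$ for every $\delta>0$, that is, $x_n\to z$.

\smallskip
\emph{Verification of (a)--(c).} Put $\mu_n=\max\{p_{n-1},p_n\}$. By \eqref{p},
\[
p_{n+1}\le(1-\beta_n)\mu_n,\qquad
p_{n+2}\le(1-\beta_{n+1})(1-\theta_{n+1}\beta_n)\mu_n.
\]
Hence $\{\mu_n\}$ is nonincreasing, and $\kappa_n\mu_n\le\mu_n-\mu_{n+2}$ both for
$\kappa_n=\theta_{n+1}\beta_n$ and for $\kappa_n=\min\{\beta_n,\beta_{n+1}\}$. In
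particular $\sum\kappa_n\mu_n<\infty$. The first choice has $\sum\kappa_n=\infty$
in (a), and the second has it in (b), so $\mu_n\to0$. In (c) we have
$p_{2k}=\prod_{j=1}^k(1-\beta_{2j-1})$ and $p_{2k+1}=\prod_{j=1}^k(1-\beta_{2j})$,
and each product tends to $0$ exactly when the corresponding series diverges.
\end{proof}

\begin{remark}
In regimes (I) and (II), the proof in \cite{TZ} bounds $\|x_{\sigma(n)-1}-z\|$ by
$\|x_{\sigma(n)}-z\|$, where $\sigma(n)$ is the index supplied by Maing\'e's
lemma. That lemma does not provide this inequality. Steps 2 and 3 above require no
comparison between consecutive errors.
\end{remark}

\section{Applications}

\subsection{Convex Optimization}

Let $f:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let
$g:H\to\mathbb R$ be convex with a $1/\gamma$-Lipschitz gradient. Then
$A=\partial f$ is maximal monotone, $B=\nabla g$ is $\gamma$-cocoercive by the
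Baillon--Haddad theorem, and $\Omega$ is the set of minimizers of $f+g$ \cite{BC}.
If a minimizer exists, Theorems \ref{weak} and \ref{strong} apply with
$y_n=\operatorname{prox}_{\tau_nf}(w_n-\tau_n\nabla g(w_n))$.

\subsection{Variational Inequalities}

Let $A$ be the normal cone operator of a nonempty closed convex set $C$, and let
$B$ be $\gamma$-cocoercive. Then $\Omega$ consists of the points $x\in C$ with
$\langle Bx,u-x\rangle\ge0$ for all $u\in C$, and $J^A_\tau$ is the projection
$P_C$. If a solution exists, both theorems apply with $y_n=P_C(w_n-\tau_nBw_n)$.

\section{Examples}

Both examples use
\[
H=\mathbb R^2,\qquad A=0,\qquad B(s,t)=(0,t),\qquad\gamma=1,\qquad
\tau_n=\tfrac12.
\]
Thus $\Omega=\mathbb R\times\{0\}$, and the forward-backward map is
$(s,t)\mapsto(s,t/2)$. Write $x_n=(s_n,t_n)$. In each example $t_n>0$ for all $n$,
so the algorithm never terminates at a solution, as \cite{TZ} assumes.

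\begin{example}[Failure of {\cite[Theorem 3.1]{TZ}}]
Run Algorithm 3.1 from $x_0=(0,1)$ and $x_1=(1,1)$. Then
$s_{n+1}-s_n=-(1-\theta_n)(s_n-s_{n-1})$, so
\[
|s_{n+1}-s_n|=\prod_{k=1}^n(1-\theta_k).
\]
For the positive sequence $\theta_n=(n+1)^{-2}$ this equals $(n+2)/(2n+2)$, and
$\{x_n\}$ diverges. It diverges likewise for every summable
$\{\theta_n\}\subset[0,1)$. Among sequences in $[0,1)$ with
$\theta_{n+1}=O(\theta_n)$, which include all monotone ones, the condition
$\sum\theta_n=\infty$ of Theorem \ref{weak}(a) is therefore exact.
\end{example}

\begin{example}[Failure of {\cite[Theorem 3.2]{TZ}} in regime (II)]
Run Algorithm 3.2 from $x_0=x_1=(1,1)$ with
\[
\theta_n=0,\qquad\alpha_n=\frac12,\qquad\beta_{2k-1}=\frac1{k+1},\qquad
\beta_{2k}=\frac1{(k+1)^2}\qquad(k\ge1).
\]
All hypotheses of \cite{TZ} hold, and $t_{n+1}=(3/4-\beta_n)t_{n-1}>0$. However,
$s_n=p_n$, so
\[
s_{2k}=\frac1{k+1}\to0,\qquad s_{2k+1}=\frac{k+2}{2k+2}\to\frac12,
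\]
and $\{x_n\}$ diverges.
\end{example}

\section{Conclusion}

For given weights, Algorithm 3.2 finds the minimum-norm solution of every
admissible problem precisely when it does so for $A=B=0$ on the real line. The
proof consists of one recursion, one subsequence argument and one induction. When
$\{\beta_n\}$ is nonincreasing, no restriction on $\theta_n\in[0,1]$ is needed.

Algorithm 3.1 converges weakly to a solution precisely when
$x_{n+1}-x_n\rightharpoonup0$. This is guaranteed by $\sum\theta_n=\infty$
together with $\theta_{n+1}=O(\theta_n)$. We have not determined whether
$\sum\theta_n=\infty$ alone guarantees it.

\end{document}
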